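# De-Noising for Every Smoothness Measure

Claude

*Autonomous unpublished manuscript*

**Abstract—** Donoho (1995) showed that wavelet soft thresholding is nearly minimax and, with high probability, as smooth as the unknown function in a scale of Besov and Triebel norms. We ask whether one reconstruction can be as smooth as the function in *every* seminorm that respects shifts and changes of scale. We answer this for $d$-dimensional white noise of level $n^{-1/2}$. [Universal]: It can, with any prescribed constant $C>1$. [Price]: Over a Besov or Triebel ball with $p\ge1$, the best mean-squared error then has exact order $n^{-s'/(s'+d)}$, where $s'=s-d(1/p-1/2)_+$. One estimator attains this rate over all such balls. Every faster estimator is unboundedly rougher than the truth in some fixed invariant seminorm. The price amounts to doubling the dimension and giving up spatial adaptivity.

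**Index Terms—** De-noising, minimax estimation, adaptive estimation, continuous wavelet transform, invariant seminorms.

## I. Introduction

Donoho [1] defined de-noising as making the mean-squared error small while ensuring that, with high probability, the reconstruction is no rougher than the function being recovered. He proved that soft thresholding does this simultaneously for a scale of Besov and Triebel norms, losing only a logarithmic factor in risk.

His proof works because wavelets are an unconditional basis for those norms. That property is no part of the meaning of smoothness: total variation, the Lipschitz constant and weighted $L^1$ norms of the Fourier transform all lack it. So it is natural to remove the basis from the question.

Can a reconstruction be as smooth as $f$ in every sense, and at what cost?

Let $Q=[-1/2,1/2]^d$, and let $f\in L^2(\mathbf R^d)$ be real and supported in $Q$. We observe
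$$Y=f+\epsilon W,\qquad \epsilon=n^{-1/2}<1/e, \tag{1}$$
where $W$ is standard Gaussian white noise on $Q$. An estimator is a measurable function of $Y$ with values in $L^2(\mathbf R^d)$.

Let $G$ be the group of similarities $gx=aRx+b$, with $a>0$, $R\in O(d)$ and $b\in\mathbf R^d$. It acts isometrically on $L^2$ by $U_gh(x)=a^{-d/2}h(g^{-1}x)$. Fix $A\ge1$, $m\ge0$ and $0\le\gamma<d/2$.

*Definition:* The class $\mathcal M$ of *smoothness measures* consists of all translation-invariant, lower semicontinuous seminorms $N:L^2\to[0,\infty]$ such that
$$N(U_gh)\le A\max(a^{-m},a^{\gamma})\,N(h)\qquad\text{for all } g,h. \tag{2}$$
A lower semicontinuous seminorm is *homogeneous of degree* $\sigma$ if $N(U_gh)=a^{-\sigma}N(h)$.

Every homogeneous seminorm of degree $\sigma\in[-\gamma,m]$ is in $\mathcal M$. For suitable $A,m,\gamma$, the class contains the three examples above and any given homogeneous Besov or Triebel seminorm with $s>0$ and $p,q\ge1$. It likewise contains the $L^p$ moduli of smoothness of a given order and given $p>1$, at all step sizes.

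We establish two phenomena.

- [Universal]: One estimator is as smooth as $f$ for all of $\mathcal M$, with a constant as close to 1 as we please.
- [Price]: This costs a power of $n$, which we determine exactly. Letting the constant depend on the seminorm does not reduce the cost.

To describe the estimator, write $\tilde h$ for the Fourier transform of $h$, and $k_\mu(x)=\mu^dk(\mu x)$ for the dilates of a kernel. Fix $C_0>1$ and a tolerance $C\ge C_0$; one may think of $C=C_0=1.01$. We use two real radial Schwartz kernels.

- The band-pass kernel $k$ has $0\le\tilde k\le1$, with $\tilde k=1$ on $1\le|\xi|\le2$ and $\tilde k=0$ outside $1/2\le|\xi|\le4$.
- The low-pass kernel $K$, constructed in Section II, has $\|K\|_1\le C_0^{1/2}$, with $\tilde K=1$ on $|\xi|\le2$ and $\tilde K=0$ outside some ball $|\xi|\le\Lambda$.

Put $\omega(x)=(1+|x|)^{-d}$ and $\ell=\log(1/\epsilon)$. The procedure has three steps.

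1) Compute the band amplitudes $\hat e_j=\|\omega\cdot(k_{2^j}*Y)\|_2$ for $j\ge0$.

2) Let $\hat J$ be the last $j$ for which $\hat e_j\ge t_j$, where
$$t_j=\kappa\epsilon\,\bigl(2^{jd}/C+2^{jd/2}+\ell\bigr)$$
and $\kappa$ is a constant given in Section V-A.

3) Set $\hat f^*=K_{2^{\hat J}}*Y$. If there is no such $j$, set $\hat J=-1$ and $\hat f^*=0$.

The noise in band $j$ has size $\epsilon2^{jd/2}$. For fixed $C$, the threshold exceeds this by the square root of the number of degrees of freedom in the band.

**Theorem 1.1 (Universal Smoothing):** *There are numbers $\pi_\epsilon\to1$, not depending on $f$ or on $C\ge C_0$, such that for every $f\in L^2$ supported in $Q$,*
$$\Pr\{N(\hat f^*)\le C\,N(f)\quad\forall N\in\mathcal M\}\ge\pi_\epsilon. \tag{3}$$

The event in (3) is measurable, since it says that $\hat f^*$ lies in a closed subset of $L^2$.

We turn to the risk. Let $\mathcal F$ be the set of functions supported in $Q$ that lie in a centered ball of $B^s_{p,q}(\mathbf R^d)$ or $F^s_{p,q}(\mathbf R^d)$. Here $1\le p\le\infty$ and $0<q\le\infty$, with $p<\infty$ in the Triebel case. Put
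$$s'=s-d\,(1/p-1/2)_+,\qquad r=\frac{s'}{s'+d},$$
and assume throughout that $s'>0$.

**Theorem 1.2 (Adaptation):** *For every such $\mathcal F$,*
$$\sup_{f\in\mathcal F}E\|\hat f^*-f\|_2^2=O(\epsilon^{2r}).$$

**Theorem 1.3 (Converse):** *Fix $\mathcal F$ and $\sigma\ge0$. Let $(\hat f_\epsilon)$ be any estimators with*
$$\liminf_{\epsilon\to0}\ \epsilon^{-2r}\sup_{f\in\mathcal F}E\|\hat f_\epsilon-f\|_2^2=0.$$
*Then there is a single seminorm $N$, homogeneous of degree $\sigma$ and finite on the Schwartz class, and there are $\epsilon_i\to0$ and $f_i\in\mathcal F$, such that*
$$\Pr\nolimits_{f_i}\{N(\hat f_{\epsilon_i})>i\,N(f_i)\}\to1.$$

Let $R_\epsilon(C,\mathcal F)$ be the minimax risk over $\mathcal F$ among estimators for which the event in (3) has probability at least $1/2$ at each $f\in\mathcal F$. The three theorems give, for every fixed $C>1$,
$$R_\epsilon(C,\mathcal F)\asymp n^{-2s'/(2s'+2d)}. \tag{4}$$

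The unconstrained rate is $n^{-2s/(2s+d)}$; see [2], [3]. In (4), $d$ has become $2d$, and $s$ has become the index $s'$ that governs linear estimators. Functions of bounded variation on an interval illustrate both changes. Their minimax rate is $n^{-2/3}$, their linear minimax rate is $n^{-1/2}$, and their universal de-noising rate is $n^{-1/3}$.

In particular, Theorem 1.3 applies to every estimator that is within logarithmic factors of minimax. No such estimator has Donoho's smoothing property for all invariant seminorms, however the constants are chosen.

Section II collects tools. Section III shows how to build the noise out of shifted and dilated copies of the signal, and Section IV constructs the least favorable signals. Section V proves the theorems. Section VI determines, up to a logarithm, the effect of letting $C$ grow when $p\ge2$. Section VII discusses scope and earlier work.

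## II. Preliminaries

We write $\lesssim$ for an inequality up to a constant that depends only on $d,A,m,\gamma,C_0$, the fixed kernels and, where they appear, $\mathcal F$ and $\sigma$.

### A. Seminorms and Kernels

By the Hahn–Banach theorem, a lower semicontinuous seminorm satisfies $N(h)=\sup_{\varphi\in N^\circ}\langle h,\varphi\rangle$, where $N^\circ=\{\varphi\in L^2:|\langle\cdot,\varphi\rangle|\le N\}$. Translation invariance therefore gives
$$N(v*h)\le\|v\|_1N(h). \tag{5}$$

To construct $K$, take radial Schwartz functions $P,V$ with compactly supported Fourier transforms. Require $P\ge0$, $\int P=1$, and $\tilde V=1$ on $|\xi|\le2$. Set $K=P_\mu+V-P_\mu*V$. Then $\tilde K=1$ wherever $\tilde V=1$, and $\|K\|_1\le1+\|V-P_\mu*V\|_1\le C_0^{1/2}$ for large $\mu$.

### B. The Reproducing Formula

Give $G$ the Haar measure $dg=a^{-d-1}\,da\,dR\,db$, where $dR$ has mass one. If $u,v\in L^2$ have spectra in a compact annulus, then for all $h,\varphi\in L^2$,
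$$\int_G\langle h,U_gu\rangle\langle U_gv,\varphi\rangle\,dg=[u,v]\,\langle h,\varphi\rangle,\qquad [u,v]=\frac1{|S^{d-1}|}\int\frac{\overline{\tilde u}\,\tilde v}{|\xi|^{d}}\,d\xi. \tag{6}$$
This is Calderón's formula in its group form [4]. It follows by applying Plancherel's theorem in $b$ and then integrating over $a$ and $R$.

### C. Gaussian Inequalities

We use three standard facts.

- *Concentration* [5]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$, or falls below it by $x$, each with probability at most $e^{-x^2/2L^2}$. The same holds for an integrable seminorm of $W$, where $L$ is its supremum on the unit ball of $L^2(Q)$.
- *The Hanson–Wright inequality* [6]. Let a matrix have operator norm $O(1)$ and Hilbert–Schmidt norm $O(\sqrt D)$. Its quadratic form in a standard Gaussian vector differs from its mean by $x$ with probability at most $2\exp\{-c\min(x^2/D,x)\}$.
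- *Šidák's inequality* [7]. Centered jointly Gaussian variables satisfy $\Pr\{|X_i|\le L\ \forall i\}\ge\prod_i\Pr\{|X_i|\le L\}$.

## III. Building the Noise from the Signal

Suppose that $f$ has amplitude well above $\epsilon\lambda^d$ at frequency $\lambda$. We show that the noise up to that frequency is then small relative to $f$ in every smoothness measure. Put $\nu=(d/2-\gamma)/3$.

**Lemma 3.1:** *Let $\lambda\ge1$, suppose that $e=\|\omega\cdot(k_\lambda*f)\|_2>0$, and put $h=\epsilon K_{\Lambda\lambda}*W$. There is a random variable $X$ such that*
$$N(h)\le X\,\frac{\epsilon\lambda^d}{e}\,N(f)\qquad\forall N\in\mathcal M,$$
*and $\Pr\{X>c_1(1+x)\}\le\exp(-x^2\lambda^{2\nu}/2)$ for $x\ge0$. The constant $c_1$ does not depend on $f$, $\lambda$ or $\epsilon$.*

*Proof:* Let $k'$ be a radial Schwartz kernel with spectrum in $1/4\le|\xi|\le8$, whose Fourier transform equals $|\xi|^d$ on the support of $\tilde k$. Put
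$$F=k_\lambda*f,\qquad v=e^{-1}\,k'_\lambda*(\omega^2F).$$
By Plancherel's theorem, $[v,F]=c_d\lambda^{-d}e$ with $c_d>0$. The weight $1/\omega$ is submultiplicative, so Young's inequality gives $\|v/\omega\|_2\lesssim1$. In particular $[v,v]\lesssim\lambda^{-d}$.

The spectra of $h$ and $U_gv$ are disjoint unless $a\ge a_0=1/(4\Lambda^2)$. For $a\ge a_0$ and $\varphi\in N^\circ$, (2) and (5) give $|\langle U_gF,\varphi\rangle|\lesssim a^\gamma N(f)$. Hence, by (6),
$$N(h)\lesssim\frac{\epsilon\lambda^d}{e}\,N(f)\,X',\qquad X'=\int_{a\ge a_0}|\langle W,K_{\Lambda\lambda}*U_gv\rangle|\,a^\gamma\,dg.$$
By concentration, it suffices to show that $EX'\lesssim1$ and that $X'$ has Lipschitz constant $O(\lambda^{-\nu})$.

Put $\Delta(g)=\|K_{\Lambda\lambda}*U_gv\|_{L^2(Q)}$. Fix $a\ge a_0$ and $R$, and let $V=K_{\Lambda\lambda}*U_gv$ at $b=0$. Since $Q$ is bounded, Fubini's theorem and the weighted Young inequality give
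$$\int\Delta(g)^2(1+|b|/a)^{2d}\,db\lesssim\int V(y)^2(1+|y|/a)^{2d}\,dy\lesssim\|v/\omega\|_2^2\lesssim1.$$
By Cauchy–Schwarz, for $t\ge0$,
$$\int_{|b|\ge ta}\Delta(g)\,db\lesssim a^{d/2}(1+t)^{-d/2}. \tag{7}$$
Taking $t=0$ gives $EX'\lesssim\int_{a_0}^\infty a^{\gamma-d/2-1}\,da\lesssim1$.

For the Lipschitz constant, replace $W$ by a unit vector $y\in L^2(Q)$. Take $t=\lambda^{1/3}$ and $\Omega=\{a_0\le a\le t,\ |b|\le ta\}$. By (7), the complement of $\Omega$ contributes $O(t^{\gamma-d/2})$.

The Haar measure of $\Omega$ is $O(t^{2d})$. By Cauchy–Schwarz and (6), its contribution is at most a constant times
$$t^{\gamma+d}\,[v,v]^{1/2}\,\|K_{\Lambda\lambda}*y\|_2\lesssim t^{\gamma+d}\lambda^{-d/2}=t^{\gamma-d/2}=\lambda^{-\nu}.\qquad\blacksquare$$

## IV. Least Favorable Signals

The idea of the converse is as follows. An estimate that is as smooth as $f$ in every sense is essentially a bounded average of the functions $\pm U_gf$. We take $f$ to be a prominent signal $S$ plus a faint random background. We choose $S$ so that any bounded average of the $U_g$ that transmits $S$ must also transmit the background. The estimate would then correlate with a part of the background that is independent of the data.

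In this section $\lambda$ is a large integer and $D=\lambda^d$. *Negligible* means $O(\lambda^{-j})$ for every $j$. *With high probability* means with probability tending to 1 as $\lambda\to\infty$.

### A. Spikes and Chirps

Fix a real radial Schwartz function $\psi$ with $\|\psi\|_2=1$ and spectrum in $1\le|\xi|\le2$. Define a real radial function $u$ by
$$\tilde u(\xi)=\lambda^{-d/2}\,\tilde\psi(\xi/\lambda)\cos\bigl(\tau\log(|\xi|/\lambda)\bigr),\qquad \tau=\begin{cases}0,&p\le2,\\ \lambda/16,&p>2,\end{cases}$$
and write $u_x=u(\cdot-x)$. For $\tau=0$ the function $u$ is a spike. For $\tau=\lambda/16$ it is a chirp, spread over a region of fixed size. We use a logarithmic phase because dilation only adds a constant to it.

The phases in the inversion integral for $u(x)$ are $\lambda x\cdot\xi\pm\tau\log|\xi|$, with $1\le|\xi|\le2$. When $|x|\ge1/8$, their gradients have length at least $\lambda|x|/2$. Integration by parts gives, for all $\alpha$ and $j$,
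$$|\partial^\alpha u(x)|\le c_{\alpha,j}(\lambda|x|)^{-j},\qquad |x|\ge1/8. \tag{8}$$

The Hessian of $\log|\xi|$ is nonsingular. By stationary phase [8, Ch. VIII], for fixed $c\ne0$,
$$\int e^{i(y\cdot\xi+c\lambda\log|\xi|)}\phi(\xi)\,d\xi=O(\lambda^{-d/2}), \tag{9}$$
uniformly in $y\in\mathbf R^d$ and in $\phi$ from a bounded set of smooth functions supported in the annulus. Thus the chirp has $\|u\|_\infty\lesssim1$. Scaling for the spike, and (8) for the chirp, now give
$$\lambda^s\|u\|_p\lesssim\lambda^{s'},\qquad \|u\|_1\lesssim1. \tag{10}$$

Let $G_0=\{g:1/2\le a\le2\}$. Outside $G_0$ we have $\langle U_gu_x,u_y\rangle=0$, because the spectra are disjoint. On $G_0$, radiality shows that this inner product equals
$$\frac{a^{d/2}}{(2\pi)^{d}}\int\tilde\psi(a\xi)\tilde\psi(\xi)\cos(\tau\log(a|\xi|))\cos(\tau\log|\xi|)\,e^{-i\lambda(gx-y)\cdot\xi}\,d\xi. \tag{11}$$
Put $\Phi_a(y)=\langle a^{-d/2}\psi((\cdot-y)/a),\psi\rangle$. Expanding the product of cosines and using (9), we obtain, uniformly in $g\in G_0$, $x$ and $y$,
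$$\langle U_gu_x,u_y\rangle=w_\tau(a)\,\Phi_a(\lambda(gx-y))+O(\lambda^{-d/2}). \tag{12}$$
Here $w_\tau=1$ for the spike and $w_\tau(a)=\frac12\cos(\tau\log a)$ for the chirp. The function $\Phi_a(y)$ is jointly continuous and bounded by 1. It tends to zero as $|y|\to\infty$, uniformly in $1/2\le a\le2$.

Cut $Q/2$ into $D$ congruent cubes, and let $\Gamma$ be the set of their centers. For $\zeta\in\mathbf R^\Gamma$ put $T\zeta=\sum_{x\in\Gamma}\zeta_xu_x$. The support of $\tilde u$ lies in one period cell of $|\sum_x\zeta_xe^{-ix\cdot\xi}|$, whose period is $4\pi\lambda$. Parseval's identity therefore gives
$$\|T\zeta\|_2\lesssim|\zeta|, \tag{13}$$
where $|\cdot|$ is the Euclidean norm. Finally, define the normalized trace
$$\Theta(g)=D^{-1}\operatorname{tr}(T^*U_gT)=D^{-1}\sum_{x\in\Gamma}\langle U_gu_x,u_x\rangle.$$

### B. Three Lemmas

First, a bounded number of atoms can imitate the trace on the whole group.

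**Lemma 4.1:** *For each $\eta>0$ there are points $x_1,\dots,x_M\in Q/2$, independent of $\lambda$, such that $S=M^{-1/2}\sum_lu_{x_l}$ satisfies, for all large $\lambda$,*
$$\sup_g|\langle U_gS,S\rangle-\Theta(g)|\le\eta,\qquad \|S\|_\infty\le\eta\lambda^{d/2}.$$

*Proof:* Choose finitely many disjoint cubes such that every $\Phi_a$, $1/2\le a\le2$, is uniformly within $\eta/8$ of a combination of their indicators with coefficients in $[-1,1]$. The preimage of each cube under $x\mapsto\lambda(gx-x)$ is defined by $2d$ affine inequalities.

Cut $Q/2$ into $M$ congruent cubes and choose one point $x_l$ inside each. A hyperplane meets $O(M^{1-1/d})$ of these cubes. So the proportion of the $x_l$ in any of the preimages differs from its relative volume in $Q/2$ by $O(M^{-1/d})$. The same holds for $\Gamma$, with error $O(1/\lambda)$. Hence, for large $M$ and $\lambda$ and all $g\in G_0$,
$$\Bigl|\frac1M\sum_l\Phi_a(\lambda(gx_l-x_l))-\frac1D\sum_{x\in\Gamma}\Phi_a(\lambda(gx-x))\Bigr|\le\eta/2. \tag{14}$$

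Choose the points so that the ratios $|x_i-x_j|/|x_i-x_l|$ are different for different ordered triples of distinct indices. This excludes only the zero sets of finitely many nonzero polynomials.

Then no similarity satisfies $gx_l=x_{l'}$ for three ordered pairs $(l,l')$ with $l\ne l'$, since it would carry one triple to a different triple with the same ratio. By compactness there is $\delta>0$ such that each $g\in G_0$ has $|gx_l-x_{l'}|<\delta$ for at most two such pairs.

By (12), the off-diagonal terms of $\langle U_gS,S\rangle$ total at most $2/M+o(1)$ in absolute value, uniformly in $g$. Together with (12) and (14), this proves the first bound when $M$ is large.

For the second bound, $\lambda^{-d/2}\|S\|_\infty$ is at most $M^{-1/2}\|\psi\|_\infty+o(1)$ for spikes, and is $o(1)$ for chirps. ∎

Second, a random background also imitates the trace.

**Lemma 4.2:** *Let $(\zeta,z)$ be centered and jointly Gaussian in $\mathbf R^\Gamma\times\mathbf R^\Gamma$, with covariance of norm $O(1)$ and $E\zeta z^T=I$. With high probability,*
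$$\sup_g|D^{-1}\langle U_gT\zeta,Tz\rangle-\Theta(g)|\lesssim\sqrt{(\log D)/D}.$$
*Moreover, for deterministic $v$ with $|v|\lesssim1$, with high probability,*
$$\sup_g\bigl(|\langle U_gT\zeta,Tv\rangle|+|\langle U_gTv,Tz\rangle|\bigr)\lesssim\sqrt{\log D}.$$

*Proof:* The matrices $T^*U_gT$ have norm $O(1)$ and vanish outside $G_0$. By (8), their entries are negligible once $|b|$ exceeds a fixed constant. On the remaining compact part of $G_0$, (11) shows that the entries have Lipschitz constants polynomial in $\lambda$. These matrices therefore have a $D^{-1}$-net in operator norm with $D^{O(1)}$ elements.

The form $\langle U_gT\zeta,Tz\rangle$ has mean $D\Theta(g)$. Apply the Hanson–Wright inequality to it, and the Gaussian tail bound to the two linear forms, and take a union bound over the net. Since $|\zeta|+|z|\lesssim\sqrt D$ with high probability, the bounds extend to all $g$. ∎

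Third, a small change in $z$ makes its correlation with every atom bounded. This is what keeps logarithms out of (4).

**Lemma 4.3:** *Let $z$ be as in Lemma 4.2. For each $\eta>0$ there is $L\ge1$, independent of $\lambda$, and an odd 1-Lipschitz map $P:\mathbf R^\Gamma\to\mathbf R^\Gamma$ with the following properties. With high probability $|P(z)-z|\le\eta\sqrt D$, and always*
$$\sup_{g,x}|\langle U_gu_x,TP(z)\rangle|\le L,\qquad \|TP(z)\|_\infty\le L\lambda^{d/2}.$$

*Proof:* Let $\Pi_0,\Pi_1,\Pi_2$ be the Fourier multipliers with symbols $1$, $\cos(\tau\log(|\xi|/\lambda))$ and $\sin(\tau\log(|\xi|/\lambda))$. For $g\in G_0$, the function $U_gu_x$ is obtained by applying
$$\cos(\tau\log a)\,\Pi_1-\sin(\tau\log a)\,\Pi_2$$
to a spike of $L^1$ norm $O(\lambda^{-d/2})$. So it suffices to bound $\lambda^{-d/2}\|\Pi_iTP(z)\|_\infty$ for $i=0,1,2$.

Consider the linear functionals $\rho\mapsto\lambda^{-d/2}(\Pi_iT\rho)(y)$, for $y\in\lambda^{-1}\mathbf Z^d$. The functions $\Pi_iT\rho$ have spectrum in $|\xi|\le2\lambda$, so this lattice samples them strictly above the Nyquist rate. Their sup norms are therefore bounded by a constant times the suprema of their samples. The sampling theorem also gives
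$$\sum_y\lambda^{-d}(\Pi_iT\rho)(y)^2=\|\Pi_iT\rho\|_2^2\lesssim|\rho|^2.$$
Thus each functional has norm $O(1)$. Summing over the coordinate vectors $\rho$ shows that the squared norms total $O(D)$.

Let $\mathcal K$ be the symmetric closed convex set on which all these functionals are bounded in absolute value by $L'$. For large $L'$, the inequalities of Šidák and Chebyshev give $\Pr\{z\in\mathcal K\}\ge\exp(-cD/L'^2)$.

Concentration of $\operatorname{dist}(z,\mathcal K)$ then forces its mean to be $O(\sqrt D/L')$. If $L'$ is large enough, the distance is at most $\eta\sqrt D$ with high probability. Take $P$ to be the nearest-point projection onto $\mathcal K$. ∎

### C. A Seminorm That Detects the Estimate

We need two homogeneous Besov seminorms, both finite on the Schwartz class:
$$|h|_{(1)}=\sup_{\mu>0}\mu^{\sigma+d/2}\|k_\mu*h\|_1,\qquad |h|_{(\infty)}=\sup_{\mu>0}\mu^{\sigma-d/2}\|k_\mu*h\|_\infty.$$
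For a Schwartz function $\varphi$ with spectrum in $\lambda\le|\xi|\le2\lambda$, put
$$N_\varphi(h)=\sup_g\,(a\lambda)^\sigma|\langle U_gh,\varphi\rangle|.$$
This is a seminorm of Hölder–Zygmund type, computed with the wavelet $\varphi$, and it is homogeneous of degree $\sigma$. Since $\langle U_gh,\varphi\rangle=\langle k_{a\lambda}*h,U_{g^{-1}}\varphi\rangle$, Hölder's inequality gives
$$N_\varphi(h)\le\lambda^{-d/2}\|\varphi\|_\infty|h|_{(1)},\qquad N_\varphi(h)\le\lambda^{d/2}\|\varphi\|_1|h|_{(\infty)}. \tag{15}$$

**Theorem 4.4:** *For each $\eta\in(0,1)$ there is $c(\eta)>0$ such that the following holds for all small $\epsilon$. If $\sup_{\mathcal F}E\|\hat f-f\|_2^2\le c(\eta)\epsilon^{2r}$, then there are $f\in\mathcal F\cap C_c^\infty$, numbers $B,H\in(0,\infty)$, and a seminorm $N$, homogeneous of degree $\sigma$, such that:*

a) $N(f)\le\eta B$ *and* $|f|_{(\infty)}\le\eta B$;

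b) $N\le\eta\,|\cdot|_{(1)}$ *and* $N\le H\,|\cdot|_{(\infty)}$;

c) $\Pr_f\{N(\hat f)\ge B\}\ge1-\eta$.

*Proof:* It suffices to take $\eta$ small and to prove the conclusions with $O(\eta)$ in place of $\eta$. Implied constants below do not depend on $\eta$. Take $S,M$ from Lemma 4.1 and $L,P$ from Lemma 4.3. With $c_2>0$ to be chosen, set
$$\lambda=\lfloor c_2\epsilon^{-1/(s'+d)}\rfloor,\qquad c_*=\frac{\eta}{L\sqrt M},\qquad \beta=c_*\epsilon D,\qquad B=\lambda^\sigma\beta/8.$$
Then $\beta\asymp c_*\epsilon^r$. By (12) and Lemma 4.1 at the identity, $0.4\le\|S\|_2^2\le1.1$.

*The prior.* Fix a smooth $\chi$, supported in $Q$, with $0\le\chi\le1$ and $\chi=1$ on $\frac34Q$. Let $\zeta$ be standard Gaussian in $\mathbf R^\Gamma$ and independent of $W$. Put
$$f_0=\beta S+\epsilon T\zeta,\qquad f=\chi f_0.$$
With high probability $|\zeta|\le2\sqrt D$. By (8), $(f-f_0)/\beta$ is then negligible in every Schwartz seminorm.

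The spectrum of $f_0$ lies in $\lambda\le|\xi|\le2\lambda$. By (10), its Besov or Triebel norm is therefore at most a constant times
$$\lambda^s\|f_0\|_p\lesssim\lambda^{s'}\Bigl(\beta\sqrt M+\epsilon\sum_x|\zeta_x|\Bigr)\lesssim\epsilon\lambda^{s'+d}.$$
Choose $c_2$, depending only on $\mathcal F$ and the fixed kernels, so that $f\in\mathcal F$ with high probability.

By (13), $\|\epsilon T\zeta\|_2=o(\beta)$. Hence $\|f-\beta S\|_2\le\beta/40$ for small $\epsilon$. Lemma 4.1 and Bernstein's inequality also give $\|f_0\|_\infty\lesssim\eta\beta\lambda^{d/2}$, and so $|f|_{(\infty)}\lesssim\eta B$.

*The hidden part of the background.* Define $z_x=\zeta_x-\langle W,\chi u_x\rangle$ for $x\in\Gamma$. For every $h\in L^2$,
$$\operatorname{Cov}(z_x,\langle Y,h\rangle)=\epsilon\langle\chi u_x,h\rangle-\epsilon\langle\chi u_x,h\rangle=0.$$
All these variables are jointly Gaussian, so $z$ is independent of $Y$. Also $E\zeta z^T=I$ and $\operatorname{Cov}z=I+T^*\chi^2T$, so Lemmas 4.2 and 4.3 apply. Put
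$$\rho=P(z),\qquad \varphi=S-c_*T\rho.$$
Then $\|\varphi\|_\infty\le2\eta\lambda^{d/2}$. By (10) and $|\rho|\le|z|$, we have $\|\varphi\|_1\le D^2$ with high probability.

*The wavelet $\varphi$ is nearly orthogonal to the orbit of $f$.* We have
$$\frac{\langle U_gf_0,\varphi\rangle}{\beta}=\Bigl(\langle U_gS,S\rangle-\frac{\langle U_gT\zeta,T\rho\rangle}{D}\Bigr)+\frac\epsilon\beta\langle U_gT\zeta,S\rangle-c_*\langle U_gS,T\rho\rangle. \tag{16}$$
The following bounds hold with high probability, uniformly in $g$.

- Replacing $\rho$ by $z$ changes the parenthesis by $O(\eta)$. Both of its terms are then within $\eta$ of $\Theta(g)$, by Lemmas 4.1 and 4.2.
- The next term is $o(1)$.
- The last term is at most $c_*L\sqrt M=\eta$ in absolute value.

Since (16) vanishes outside $G_0$, it follows that $N_\varphi(f_0)\lesssim\eta B$. The second inequality in (15) shows that $N_\varphi(f-f_0)/B$ is negligible. So, for a constant $c_3$ and with high probability,
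$$N_\varphi(f)\le c_3\eta B. \tag{17}$$

*The wavelet $\varphi$ correlates with the estimate.* Suppose that $\|\hat f-f\|_2\le\beta/10$ and $\|f-\beta S\|_2\le\beta/40$. Then $\|\hat f-\beta S\|_2\le\beta/8$, and therefore
$$\langle\hat f,S\rangle\ge\beta/4,\qquad \|\hat f\|_2\le2\beta.$$
Given $Y$, the variable $\langle\hat f,TP(z)\rangle$ is an odd function of $z$ with Lipschitz constant $O(\|\hat f\|_2)$. By independence, it has conditional mean zero and conditional variance $O(\|\hat f\|_2^2)$. Chebyshev's inequality gives
$$\Pr\{\|\hat f-f\|_2\le\beta/10,\ \langle\hat f,\varphi\rangle<\beta/8\}\lesssim c_*^2+o(1). \tag{18}$$
If $c(\eta)$ is small enough, Markov's inequality gives $\Pr\{f\in\mathcal F,\ \|\hat f-f\|_2>\beta/10\}\le\eta$. Hence $N_\varphi(\hat f)\ge B$ with probability $1-O(\eta)$.

*Conclusion.* By Fubini's theorem we may fix $\zeta$, and with it $f$, so that all the preceding events hold with probability $1-O(\eta)$ over $W$. Let $N$ be the supremum of $N_\phi$ over all Schwartz functions $\phi$ with spectrum in $\lambda\le|\xi|\le2\lambda$ that satisfy
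$$\|\phi\|_\infty\le2\eta\lambda^{d/2},\qquad \|\phi\|_1\le D^2,\qquad N_\phi(f)\le c_3\eta B.$$
This seminorm is deterministic. Property a) holds by construction, and b) follows from (15). With probability $1-O(\eta)$, the random $\varphi$ belongs to the family and $N_\varphi(\hat f)\ge B$. This is c). ∎

## V. Proof of Main Results

### A. Proof of Theorem 1.1

Put $c_0=C_0^{-1/2}-C_0^{-1}$ and $\kappa=\max(4\|k\|_2,\,4c_1/c_0)$. Write
$$e_j=\|\omega\cdot(k_{2^j}*f)\|_2,\qquad V_j=\|k_{2^j}*W\|_2,$$
so that $|\hat e_j-e_j|\le\epsilon V_j$. The variable $V_j$ is 1-Lipschitz in $W$, and $EV_j^2=2^{jd}\|k\|_2^2$. By concentration,
$$\Pr\{\epsilon V_j\ge t_j/2\}\le\exp\{-\kappa^2(2^{jd}+\ell^2)/32\}. \tag{19}$$
Since $e_j\le\|f\|_2$ and $t_j\to\infty$, the index $\hat J$ is finite almost surely.

Let $J$ be the last index with $e_J\ge t_J/2$, or $J=-1$ if there is none. This index is deterministic. Outside the union of the events in (19), whose probability tends to zero uniformly, we have $\hat J\le J$. If $\hat J=-1$ there is nothing to prove.

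Otherwise put $\lambda=2^J$ and $h=\epsilon K_{\Lambda\lambda}*W$. The transform of $K_{\Lambda\lambda}$ equals 1 on the spectrum of $K_{2^{\hat J}}$, so $\hat f^*=K_{2^{\hat J}}*(f+h)$.

Apply Lemma 3.1 with $x=1+\ell\lambda^{-d}$. We have $\epsilon\lambda^d/e_J\le2C/(\kappa x)$ and $x\lambda^\nu\ge\ell^{\nu/d}$. So, except with probability $\exp(-\ell^{2\nu/d}/2)$,
$$N(h)\le(4c_1C/\kappa)\,N(f)\le c_0C\,N(f)\qquad\forall N\in\mathcal M.$$
By (5), $N(\hat f^*)\le C_0^{1/2}(1+c_0C)N(f)\le C\,N(f)$. ∎

### B. Proof of Theorem 1.2

We prove, uniformly in $C\ge C_0$, that
$$\sup_{\mathcal F}E\|\hat f^*-f\|_2^2\lesssim\delta^2,\qquad \delta=\max\{(\epsilon/C)^{r},\ \epsilon^{2s'/(2s'+d)}\}. \tag{20}$$
This suffices because $\delta\le\epsilon^r$. Put $\mu=\delta^{-1/s'}\ge1$, so that $\max(\epsilon\mu^d/C,\ \epsilon\mu^{d/2})=\delta$.

Let $F_j=k_{2^j}*f$. Outside $2Q$, for every $i$, we have $|F_j(x)|\le c_i(2^j|x|)^{-i}\|f\|_2$. Also $\|F_j\|_{L^2(2Q)}\lesssim2^{-js'}$, by Bernstein's inequality if $p\le2$ and by Hölder's inequality if $p>2$. Thus $\|\omega^{-i}F_j\|_2\lesssim2^{-js'}$ for each fixed $i\ge0$.

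Choose $i$ so that $\theta=1/(i+1)<d/(2s'+d)$. Hölder's inequality then gives
$$\|F_j\|_2\lesssim\min\{2^{-js'},\ e_j^{1-\theta}2^{-js'\theta}\}. \tag{21}$$

*Approximation error.* The squared error from filtering $f$ is at most a constant times $\sum_{j>\hat J}\|F_j\|_2^2$. This remains true when $\hat J=-1$. Indeed $|\tilde f|\le\|f\|_2$, so the frequencies $|\xi|\le1$ carry at most the fraction $\pi^{-d}$ of the energy of $f$.

The terms with $2^j>\mu$ total $O(\delta^2)$. For $j>\hat J$ we have $e_j\le t_j+\epsilon V_j$, so $E[e_j^21_{\{j>\hat J\}}]\lesssim t_j^2$. For $2^j\le\mu$ we have $t_j\lesssim\delta(2^j/\mu)^{d/2}+\epsilon\ell$. By (21) and Jensen's inequality, the remaining terms have expected sum at most a constant times
$$\delta^2\sum_{2^j\le\mu}(2^j/\mu)^{d(1-\theta)-2s'\theta}+(\epsilon\ell)^{2(1-\theta)}.$$
By the choice of $\theta$, both terms are $O(\delta^2)$.

*Noise.* There is a constant $c_4\ge1$ such that $e_j<\kappa\delta/2\le t_j/2$ whenever $2^j\ge c_4\mu$. For such $j$, the event $\{\hat J=j\}$ is contained in the event in (19). Since $E\|K_{2^j}*W\|_2^4\lesssim2^{2jd}$, Cauchy–Schwarz bounds the expected squared noise by a constant times
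$$\epsilon^2\sum_{2^j<c_4\mu}2^{jd}+\epsilon^2\sum_{j\ge0}2^{jd}\exp(-\kappa^22^{jd}/64)\lesssim\epsilon^2\mu^d\le\delta^2.\qquad\blacksquare$$

### C. Proof of Theorem 1.3

By hypothesis, for each $\eta$, Theorem 4.4 applies to $\hat f_\epsilon$ at arbitrarily small values of $\epsilon$. Apply it successively, with $\eta_i<i^{-2}$ and $\epsilon_i<1/i$, to obtain $f_i,B_i,H_i,N_i$. At stage $i$, choose $\eta_i$ so small that
$$\eta_i|f_l|_{(1)}\le B_l/l^2\quad\text{and}\quad H_l\eta_i\le i^{-2}\qquad\text{for all } l<i.$$

Put $N=\sup_lN_l$. This seminorm is homogeneous of degree $\sigma$. It is bounded by $|\cdot|_{(1)}$, so it is finite on the Schwartz class. Properties a) and b) give
$$N_l(f_i)\le\begin{cases}H_l\eta_iB_i,&l<i,\\ \eta_iB_i,&l=i,\\ \eta_l|f_i|_{(1)},&l>i.\end{cases}$$
Each bound is at most $B_i/i^2$, so $N(f_i)\le B_i/i^2$. By c), $N(\hat f_{\epsilon_i})\ge B_i$ with probability at least $1-i^{-2}$ under $f_i$. ∎

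## VI. Refinement for Growing Constants

By (4), no fixed constant is compatible with the usual minimax rate. The same arguments show how fast the constant must grow to restore that rate.

**Theorem 6.1:** *Let $p\ge2$. For all small $\epsilon$, uniformly in $C\ge C_0$,*
$$\epsilon^{4s/(2s+d)}+\frac{(\epsilon/C)^{2r}}{\log(1/\epsilon)}\ \lesssim\ R_\epsilon(C,\mathcal F)\ \lesssim\ \epsilon^{4s/(2s+d)}+(\epsilon/C)^{2r}.$$

Thus $C=n^{d/(4s+2d)}$ suffices for the unconstrained minimax rate, and is necessary up to a power of $\log n$.

*Proof:* The upper bound follows from Theorem 1.1 and (20). The first term of the lower bound is the classical minimax bound [2], [3]. It dominates when $C>1/\epsilon$, so assume that $C\le1/\epsilon$.

Use the construction of Section IV with $\sigma=0$ and with spikes, $\tau=0$. For a small constant $c_5$, put
$$\lambda=\lfloor(C/\epsilon)^{1/(s+d)}\rfloor,\qquad c_*=\frac{c_5}{C\sqrt{\log D}},\qquad \beta=c_*\epsilon D\asymp\frac{c_5\lambda^{-s}}{\sqrt{\log D}}.$$
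Since $\log D\asymp\ell$, it suffices to show that $R_\epsilon\gtrsim\beta^2$.

Let $c_6\ge1$ be a large constant. If $\beta\le c_6\epsilon\sqrt D$, then $\beta^2\lesssim\min(\lambda^{-2s},\epsilon^2\lambda^d)\le\epsilon^{4s/(2s+d)}$, and the classical bound suffices. Assume the opposite. Then $\epsilon/\beta\le D^{-1/2}\le c_*$.

Apply Lemma 4.2 with $z=\zeta$ standard Gaussian, and fix a typical realization $v$. We obtain $S=D^{-1/2}Tv$ with
$$|v|\lesssim\sqrt D,\qquad \max_x|v_x|\lesssim\sqrt{\log D},\qquad \sup_g|\langle U_gS,S\rangle-\Theta(g)|\lesssim\sqrt{(\log D)/D}.$$
In particular $\|S\|_2\to1$. With this $S$, define $f_0,f,z,\varphi$ as in the proof of Theorem 4.4, but take $\rho=z$.

For spikes and $p\ge2$, we have $\|Ty\|_p\lesssim\sqrt D\max_x|y_x|$. This holds at $p=2$ by (13), at $p=\infty$ by the decay of $\psi$, and in between by interpolation. Hence $\lambda^s\|f_0\|_p\lesssim c_5$ with high probability. For small $c_5$ and large $c_6$, it follows that $f\in\mathcal F$ and $\|f-\beta S\|_2\le\beta/40$ with high probability.

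The cutoff error is again negligible. By (16) and Lemma 4.2, with high probability,
$$N_\varphi(f)\lesssim\beta\sqrt{\log D}\,\bigl(D^{-1/2}+\epsilon/\beta+c_*\bigr)\lesssim c_5\beta/C.$$
So $C\,N_\varphi(f)<\beta/8$ when $c_5$ is small.

The bound (18) holds as before, and now $c_*\to0$. Since $N_\varphi\in\mathcal M$, the event in (3) and the event $\|\hat f-f\|_2\le\beta/10$ occur together with probability $o(1)$. Every estimator allowed in $R_\epsilon$ therefore has
$$\Pr\{f\in\mathcal F,\ \|\hat f-f\|_2>\beta/10\}\ge1/2-o(1).\qquad\blacksquare$$

## VII. Discussion

### A. Scope

The seminorm in Theorem 1.3 is built from the estimator. The theorem rules out a guarantee covering all invariant seminorms. It does not say that any particular classical norm is expensive to respect.

We have used the white noise model, whereas [1] treats sampled data. Convexity is used in (5) and in Lemma 3.1, so the quasi-norms in Donoho's scale are not covered. We have not determined the rate for $C=1$ or for balls with $p<1$, and a logarithmic gap remains in Theorem 6.1.

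### B. Previous Work on Smoothness Guarantees

The side condition is due to Donoho [1] and is developed further in [3]. Haltmeier and Munk [9] studied soft thresholding in redundant frames, with corresponding smoothness guarantees.

Another approach, going back to Nemirovskii [10], minimizes one chosen roughness functional over a confidence set. This gives the guarantee with constant 1 for that functional. Grasmair, Li and Munk [11] proved near-minimax and adaptation results for such estimators.

For risk alone, block thresholding attains exact rates over a range of Besov balls [12], and empirical Bayes methods attain exact minimax constants [13].

The guarantees in these works concern one functional, or a family tied to one basis or frame. We know of no earlier upper or lower bound for the class of all invariant seminorms.

### C. Sources of the Methods

The use of (6) to compare invariant norms is classical. It underlies coorbit theory [14] and the fact that Besov spaces with $p=q=1$ and $p=q=\infty$ are the smallest and largest invariant spaces of a given homogeneity; see [15]. The factor $\lambda^{d/2}$ between our threshold and the noise level is analogous to the square root of the dimension in John's ellipsoid theorem.

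Lemma 4.3 borrows from discrepancy theory. There Gluskin [16] used Šidák's inequality in this way, and Rothvoss [17] projected Gaussian vectors onto convex sets of large measure. Section V-C is a gliding-hump argument.

To our knowledge, the new step is to match the autocorrelation of a visible signal with the trace carried by a hidden background. That is what turns invariance into a statistical lower bound.

## References

[1] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inform. Theory*, vol. 41, pp. 613–627, 1995.

[2] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, pp. 879–921, 1998.

[3] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard, "Wavelet shrinkage: Asymptopia?" *J. Roy. Statist. Soc. B*, vol. 57, pp. 301–369, 1995.

[4] A. Grossmann, J. Morlet, and T. Paul, "Transforms associated to square integrable group representations, I," *J. Math. Phys.*, vol. 26, pp. 2473–2479, 1985.

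[5] M. Ledoux, *The Concentration of Measure Phenomenon*. Providence, RI: Amer. Math. Soc., 2001.

[6] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.

[7] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.

[8] E. M. Stein, *Harmonic Analysis*. Princeton, NJ: Princeton Univ. Press, 1993.

[9] M. Haltmeier and A. Munk, "Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding," *Appl. Comput. Harmon. Anal.*, vol. 36, pp. 434–460, 2014.

[10] A. S. Nemirovskii, "Nonparametric estimation of smooth regression functions," *J. Comput. Syst. Sci.*, vol. 23, no. 6, pp. 1–11, 1986.

[11] M. Grasmair, H. Li, and A. Munk, "Variational multiscale nonparametric regression: Smooth functions," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 54, 2018; arXiv:1512.01068.

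[12] T. T. Cai, "Adaptive wavelet estimation: A block thresholding and oracle inequality approach," *Ann. Statist.*, vol. 27, pp. 898–924, 1999.

[13] C.-H. Zhang, "General empirical Bayes wavelet methods and exactly adaptive minimax estimation," *Ann. Statist.*, vol. 33, pp. 54–100, 2005.

[14] H. G. Feichtinger and K. Gröchenig, "Banach spaces related to integrable group representations and their atomic decompositions, I," *J. Funct. Anal.*, vol. 86, pp. 307–340, 1989.

[15] Y. Meyer, *Wavelets and Operators*. Cambridge, UK: Cambridge Univ. Press, 1993.

[16] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR Sbornik*, vol. 64, pp. 85–96, 1989.

[17] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, pp. 224–234, 2017.
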